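\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\cB{{\cal B}}
\def\cK{{\cal K}}
\def\cR{{\cal R}}
\def\cS{{\cal S}}
\def\cA{{\cal A}}
\def\e{\varepsilon}
\def\ran{{\rm ran}}
\def\HS{{\rm HS}}
\def\dist{{\rm dist}}

\title{Sampling and reconstruction of convex functions\\
on high-dimensional convex domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the $L_1$ recovery of convex functions of $d$ variables, with constants
that depend neither on $d$ nor on the domain. Under any log-concave probability
measure, consider the convex functions whose $L_2$ norm and mean outward radial
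derivative are at most one. For $d\ge4$ and $k\ge2$, we show that one linear space
of dimension at most $d^k$ approximates all of them to accuracy $O(k^{-1}\ln k)$,
and that as many random samples recover them to this accuracy. For linear spaces
this is optimal up to the factor $\ln k$, for every such measure, when $d$ is large
and $k\le d^{1/5}/\ln d$. We then consider all bounded convex functions on a
polytope. If the polytope has $e^{o(d)}$ facets, then $e^{o(d)}$ uniform random
samples suffice for any fixed accuracy. This threshold is exact: for every
$\gamma>0$ there are polytopes with at most $e^{\gamma d}$ facets on which all
adaptive randomized methods need exponentially many samples. The proofs use the
diffusion attached to a moment map and a decomposition of a polytope along its
flags of faces.
\end{abstract}

\section{Introduction}

\subsection{Recovery from random point samples}

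Suppose that a function $f$ on a convex set in $\R^d$ is known to belong to a model
class $\cK$, and that we may evaluate it $n$ times. How large must $n$ be for an
accurate reconstruction? We are concerned with large $d$, where the first issue is
whether $n$ must be exponential in $d$.

Errors are measured in $L_p=L_p(\mu)$, mostly with $p=1$. Here $\mu$ is a
probability measure on $\R^d$ with a log-concave density. We write $\Omega_\mu$ for
the interior of its support and $b_\mu$ for its barycenter. When a convex body
$\Omega$ is given, $\mu$ is the uniform probability measure on $\Omega$.

A {\it randomized algorithm} selects sites $x^1,\dots,x^n$ one after another. Each
choice may depend on random numbers and on the values of $f$ already observed. The
output is a function $\tilde f$, and all these maps are assumed to be measurable.
The {\it randomized sampling numbers} are
\begin{equation}
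\rho_n^{\ran}(\cK)_{L_p}:=\inf\ \sup_{f\in\cK}\ \E\|f-\tilde f\|_{L_p},
\end{equation}
with the infimum taken over all such algorithms. We also consider the
{\it Kolmogorov widths}
\begin{equation}
d_n(\cK)_{L_p}:=\inf_{\dim X_n\le n}\ \sup_{f\in\cK}\ \inf_{g\in X_n}\|f-g\|_{L_p}.
\end{equation}

\subsection{Model classes of convex functions}

We work with two classes, both invariant under affine changes of variables.
\begin{itemize}
\item A bound on the function: for a convex body $\Omega$,
\begin{equation}
\cB(\Omega):=\{f:\Omega\to[-1,1]\ :\ f\hbox{ is convex}\}.
\end{equation}
\item An averaged bound on the radial growth: with
$R_\mu(f):=\int\big(\nabla f(x)\cdot(x-b_\mu)\big)_+\,d\mu(x)$,
\begin{equation}
\cR(\mu):=\{f:\Omega_\mu\to\R\ :\ f\hbox{ is convex},\
\|f\|_{L_2}\le1,\ R_\mu(f)\le1\}.
\end{equation}
\end{itemize}
If $b_\mu=0$, then $\cR(\mu)$ contains every norm $f$ on $\R^d$ with
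$\|f\|_{L_2}\le1$, because $\nabla f(x)\cdot x=f(x)$. For a body $\Omega$ with
centroid $0$, it contains every convex function bounded by $1/2$ on $2\Omega$,
because $\nabla f(x)\cdot x\le f(2x)-f(x)$. The class $\cB(\Omega)$ allows much
steeper functions, and $R_\mu(f)$ can be of order $d$ on it.

For fixed $d$, these problems are rather well understood. Bonito, Cohen, Dahmen,
DeVore, Petrova and Siegel \cite{BCDDPS} determined the deterministic sampling
numbers of $\cB([0,1]^d)$ up to logarithms. In $L_1$ their order is $n^{-2/d}$.
They left general domains as an open question. Entropy estimates are found in
\cite{Br,GS} and, for general domains, in \cite{GW}. The constants in all these
results depend on $d$, and $n^{-2/d}$ is not small until $n$ is exponential in $d$.

Hinrichs, Novak and Wo\'zniakowski \cite{HNW} proved that deterministic sampling of
$\cB([0,1]^d)$ does require exponentially many points. They asked whether this
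persists for randomized algorithms, or for arbitrary linear measurements.
Kunsch \cite{Ku} showed that it does not persist for randomized sampling of
monotone functions. Subexponential bounds are also known for convex sets
\cite{KOS}, Lipschitz convex functions \cite{FMMN} and norms \cite{DNOS} under the
Gaussian measure, and for self-bounding functions on the discrete cube \cite{FKV}.
These works use product or Gaussian structure. The study of Lipschitz functions
under log-concave measures in \cite{BK} relies on rates of polynomial
approximation. A general convex body has no product structure and no explicit
orthogonal basis.

\subsection{Outline of the paper}

In \S\ref{S:lc} we prove a Jackson-type estimate that is valid for every
log-concave measure. It gives
\begin{equation}\label{intro1}
\frac ck\le d_n(\cR(\mu))_{L_1}\le C\,\frac{\ln(2k)}k,\qquad k:=\frac{\ln n}{\ln d},
\end{equation}
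when $d$ is large and $d\le n\le\exp(d^{1/5})$. The constants are absolute, so in
this range all log-concave measures have the same widths up to the factor
$\ln(2k)$. The upper bound also holds for $\rho_n^{\ran}$. Thus, at fixed accuracy,
any norm can be recovered under any known centered log-concave measure from a number
of samples that is polynomial in $d$. The approximation spaces come from
eigenfunctions of the diffusion associated with the moment map of $\mu$.

In \S\ref{S:poly} we turn to $\cB(P)$ for a polytope $P$, where the geometry of the
domain becomes decisive. We prove that
\begin{quote}
{\it randomized sampling is free of the curse of dimensionality on all polytopes
with at most $m_d$ facets if and only if $\ln m_d=o(d)$.}
\end{quote}
Quantitatively, fix a small $\gamma>0$, and let $d$ be large,
$n=\lfloor e^{\gamma d}\rfloor$ and $d^2\le m\le e^d$. Then
\begin{equation}\label{intro2}
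c\,\frac{\ln m}d\le\sup_P\rho_n^{\ran}(\cB(P))_{L_1}
\le C_\gamma\,\frac{\ln m}d\,\ln\frac{2d}{\ln m},
\end{equation}
where $P$ ranges over the polytopes in $\R^d$ with at most $m$ facets. On a polytope
with polynomially many facets, $\exp(O(\sqrt d\ln d))$ samples give any fixed
accuracy. The upper bounds are attained by linear methods and also hold for linear
measurements. In the special case of the cube, they answer both questions of
\cite{HNW} negatively for convex functions. Extensions and open questions are
collected in \S\ref{S:conc}.

All our results count samples or dimensions, and we make no claim about running
time. The letters $c,C,d_0$ denote positive absolute constants that may change from
line to line. The volume of a set $A$ is $|A|$.

\section{Approximation under log-concave measures}\label{S:lc}

\subsection{Main results for the model class $\cR(\mu)$}

\begin{theorem}\label{T:lc}
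For every log-concave probability measure $\mu$ on $\R^d$, the following hold.

\smallskip\noindent
{\rm (i)} If $k\ge2$ and $n\ge(2+d/k)^{14k}$, then
\begin{equation}
\max\big\{d_n(\cR(\mu))_{L_1},\ \rho_n^{\ran}(\cR(\mu))_{L_1}\big\}
\le\frac{2\ln k+2}k.
\end{equation}
{\rm (ii)} If $d\ge d_0$ and $d\le n\le\exp(d^{1/5})$, then the two-sided estimate
\eqref{intro1} holds.
\end{theorem}

The upper bounds in this paper all rest on the next proposition.

\begin{prop}\label{P:op}
Let $t>0$ and $\lambda\ge1$. There is a linear operator $T$ on $L_2(\mu)$, of norm
at most one and of rank at most
\begin{equation}\label{rank}
N(\lambda,d):=(2+d/\lambda)^{12\lambda},
\end{equation}
such that every convex $f\in L_2(\mu)$ satisfies
\begin{equation}\label{jackson}
\|f-Tf\|_{L_1}\le2\int\Big(f(x)-f\big(b_\mu+e^{-t}(x-b_\mu)\big)\Big)_+d\mu(x)
+e^{-\lambda t}\|f\|_{L_2}.
\end{equation}
\end{prop}

By convexity, the first term on the right is at most $2tR_\mu(f)$.

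\subsection{From operators to sampling algorithms}

The following lemma is standard. Its sampling density is the one used for weighted
least squares in \cite{CM}.

\begin{lemma}\label{L:mc}
Let $T$ be a Hilbert--Schmidt operator on $L_2$, and let $\cK$ be a subset of the
unit ball of $L_2$. Then
\begin{equation}
\max\big\{d_n(\cK)_{L_1},\ \rho_n^{\ran}(\cK)_{L_1}\big\}
\le\sup_{f\in\cK}\|f-Tf\|_{L_1}+n^{-1/2}\|T\|_{\HS}.
\end{equation}
Both bounds are attained by linear methods. If $|f|\le1$ for all $f\in\cK$, the
sites can be drawn independently from $\mu$.
\end{lemma}

\begin{proof}
Keeping the $n$ largest singular values of $T$ changes it by at most
$n^{-1/2}\|T\|_{\HS}$ in operator norm. This bounds $d_n$. Next, let $T(x,y)$ be the
kernel of $T$, which we may assume is nonzero, and let
$w(y):=\|T(\cdot,y)\|_{L_2}^2/\|T\|_{\HS}^2$. Draw the sites independently from
$w\,d\mu$ and put
\begin{equation}\label{estimator}
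\tilde f:=\frac1n\sum_{j=1}^n\frac{f(x^j)}{w(x^j)}\,T(\cdot,x^j).
\end{equation}
Then $\E\tilde f=Tf$ and
$$
\E\|\tilde f-Tf\|_{L_2}^2\le\frac1n\int_{w>0}
\frac{f(y)^2\|T(\cdot,y)\|_{L_2}^2}{w(y)}\,d\mu(y)\le\frac{\|T\|_{\HS}^2}n.
$$
If $|f|\le1$, the same computation is valid with $w\equiv1$.
\end{proof}

\subsection{Upper bounds: proof of Proposition \ref{P:op} and of
Theorem \ref{T:lc}, (i)}

We shall construct a Markov semigroup that preserves $\mu$, moves every point toward
$b_\mu$ on average, and has few small eigenvalues. Convex functions are then nearly
invariant by Jensen's inequality. A one-sided estimate followed by spectral
truncation was used on the discrete cube in \cite{FKV}. The semigroup that we need
was studied by Klartag \cite{K} and Kolesnikov \cite{Ko}.

We assume that $b_\mu=0$ and first treat the regular case
\begin{equation}\label{regular}
d\mu=e^{-V}dx,\qquad V\in C^\infty(\R^d),\qquad \alpha I\le D^2V\le\beta I,
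\qquad 0<\alpha\le\beta.
\end{equation}
Moment maps exist in much greater generality \cite{CK}, and the upper Hessian bound
below appears in \cite{K}. We include a proof because we need both bounds.

\begin{lemma}\label{L:moment}
Under \eqref{regular}, there is $\psi\in C^\infty(\R^d)$ with
$\beta^{-1}I\le D^2\psi\le\alpha^{-1}I$ such that $d\nu:=e^{-\psi}dy$ is a
probability measure and $\nabla\psi$ maps $\nu$ to $\mu$.
\end{lemma}

\begin{proof}
We use Caffarelli's contraction theorem \cite{C2}, see also \cite{CP}. It says that
the Brenier map from $e^{-U}$ to $e^{-W}$ is $\sqrt{A/B}$-Lipschitz when
$D^2U\le AI$ and $D^2W\ge BI>0$. By mollification, it applies to the $C^{1,1}$
potentials below.

Let $\cS$ be the set of $\psi\in C^{1,1}(\R^d)$ with $\psi(0)=0$, $\nabla\psi(0)=0$
and $\beta^{-1}I\le D^2\psi\le\alpha^{-1}I$. It is convex, and compact for locally
uniform convergence. For $\psi\in\cS$, let $\nu_\psi$ be the probability measure
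proportional to $e^{-\psi}$, and let $\nabla\phi$ be the Brenier map from $\nu_\psi$
to $\mu$. The contraction theorem, applied to this map and to its inverse, gives
$\beta^{-1}I\le D^2\phi\le\alpha^{-1}I$. If $v$ minimizes $\phi$, then
$\phi(\cdot+v)-\phi(v)\in\cS$. This defines a map from $\cS$ to itself, which is
continuous by the stability of Brenier maps.

By the Schauder--Tychonoff theorem, the map has a fixed point $\psi$. Thus
$\nabla\psi(\cdot-v)$ maps $\nu_\psi$ to $\mu$ for some $v$. We have
$\int\nabla\psi(y-v)\,d\nu_\psi=b_\mu=0$, and $\int\nabla\psi\,d\nu_\psi=0$ by
integration by parts. Therefore
$$
0=\int\big(\nabla\psi(y)-\nabla\psi(y-v)\big)\cdot v\,d\nu_\psi(y)\ge|v|^2/\beta,
$$
and $v=0$. After adding a constant to $\psi$, we have
\begin{equation}\label{MA}
\ln\det D^2\psi=-\psi+V(\nabla\psi).
\end{equation}
The right side is locally Lipschitz. Interior regularity for the Monge--Amp\`ere
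equation \cite{C1} gives $\psi\in C^{2,1/2}_{\rm loc}$, and Schauder estimates give
$\psi\in C^\infty$.
\end{proof}

Equip $\R^d$ with the Riemannian metric $g=D^2\psi$, its distance $\dist$, and the
measure $\nu$. The metric is complete by Lemma \ref{L:moment}. The weighted
Laplacian is
$$
Lu={\rm tr}\big((D^2\psi)^{-1}D^2u\big)-\nabla V(\nabla\psi)\cdot\nabla u,
$$
see \cite[Lemma 4.3]{K}. By completeness, $L$ is essentially self-adjoint on
$C_c^\infty$, and $S_r:=e^{rL}$ is a Markov semigroup that preserves $\nu$.
Differentiating \eqref{MA} gives $L\partial_i\psi=-\partial_i\psi$. Since
$\partial_i\psi\in L_2(\nu)$, it follows that
\begin{equation}\label{drift}
S_r(\nabla\psi)=e^{-r}\nabla\psi.
\end{equation}

Because $V$ is convex, the Bakry--\'Emery Ricci tensor is at least $g/2$. This is
the local computation in \cite[Theorem 4.3]{Ko}, see also \cite[\S1]{K}. We use two
standard consequences of this bound on a complete manifold, see
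\cite[\S\S5.4--5.7]{BGL}. The first is Wang's Harnack inequality \cite{W},
\begin{equation}\label{harnack}
(S_ru(y))^2\le S_r(u^2)(y')\,e^{a\,\dist(y,y')^2},\qquad a:=\frac1{2(e^r-1)}.
\end{equation}
The second is that every function $\Delta$ that is $1$-Lipschitz for $\dist$, with
mean $\bar\Delta$, satisfies
\begin{equation}\label{herbst}
\int e^{z(\Delta-\bar\Delta)}\,d\nu\le e^{z^2},\qquad z\in\R.
\end{equation}
The use of \eqref{harnack} for counting eigenvalues follows \cite{M}. What matters
here is that the mean square distance is at most $2d$, whatever $\mu$ is.

\begin{lemma}\label{L:count}
The spectrum of $-L$ is discrete. For $\lambda\ge1$, at most $N(\lambda,d)$
eigenvalues, counted with multiplicity, lie in $[0,\lambda]$.
\end{lemma}

\begin{proof}
Joining $y$ and $y'$ by a segment gives
$\dist(y,y')^2\le(\nabla\psi(y)-\nabla\psi(y'))\cdot(y-y')$. The function
$\Delta(y):=(\int\dist(y,y')^2d\nu(y'))^{1/2}$ is $1$-Lipschitz. Since
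$\int\nabla\psi\,d\nu=0$, an integration by parts gives
$$
\bar\Delta^2\le\int\Delta^2d\nu\le2\int\nabla\psi(y)\cdot y\,d\nu(y)=2d.
$$
Let $\|u\|_{L_2(\nu)}\le1$. Divide \eqref{harnack} by the exponential and integrate
in $y'$. By Jensen's inequality,
$$
(S_ru(y))^2\le\Big(\int e^{-a\,\dist(y,y')^2}d\nu(y')\Big)^{-1}\le e^{a\Delta(y)^2}.
$$
Consequently $\|S_r\|_{\HS}^2\le\int e^{a\Delta^2}d\nu$. Choose $e^r=9+d/\lambda$, so
that $a\le\min\{1/16,\lambda/(2d)\}$. Averaging \eqref{herbst} over a centered
Gaussian $z$ of variance $4a$ gives
$\int e^{2a(\Delta-\bar\Delta)^2}d\nu\le(1-8a)^{-1/2}\le\sqrt2$. Hence
$$
\|S_r\|_{\HS}^2\le\sqrt2\,e^{2a\bar\Delta^2}\le\sqrt2\,e^{2\lambda}.
$$
In particular $S_r$ is compact. Each eigenvalue of $-L$ in $[0,\lambda]$ contributes
at least $e^{-2\lambda r}$ to $\|S_r\|_{\HS}^2$. Their number is therefore at most
$\sqrt2\,e^{2\lambda}(9+d/\lambda)^{2\lambda}\le N(\lambda,d)$.
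\end{proof}

\begin{proof}[Proof of Proposition \ref{P:op}]
Assume first \eqref{regular}, and let $f$ be convex and Lipschitz on $\R^d$. We
identify $L_p(\mu)$ with $L_p(\nu)$ through the diffeomorphism $\nabla\psi$. Then
\eqref{drift} and Jensen's inequality give $S_tf(x)\ge f(e^{-t}x)$. Since $f-S_tf$
has mean zero,
$$
\|f-S_tf\|_{L_1}=2\int(f-S_tf)_+\,d\mu\le2\int(f(x)-f(e^{-t}x))_+\,d\mu(x).
$$
Let $T:=\Pi S_t$, where $\Pi$ is the spectral projection of $-L$ for $[0,\lambda]$.
Then $\|S_tf-Tf\|_{L_2}\le e^{-\lambda t}\|f\|_{L_2}$, which proves \eqref{jackson}.
The rank is bounded by Lemma \ref{L:count}.

Now let $\mu$ have a general log-concave density $p$. Convolve $p$ with the Gaussian
density of covariance $I/j$, multiply by $e^{-|x|^2/j}$, normalize, and translate the
barycenter to $0$. The resulting densities $p_j$ satisfy \eqref{regular}, with
$\alpha=2/j$ and $\beta=j+2/j$. Moreover, $\int(1+|x|^2)|p_j-p|\,dx\to0$. Let $T_j$
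be the corresponding operators, and define contractions of $L_2(\R^d,dx)$ by
$A_ju:=\sqrt{p_j}\,T_j(u/\sqrt{p_j})$.

Along a subsequence, $A_j$ converges to a contraction $A$ in the weak operator
topology. Vanishing minors pass to the limit, so $A$ has rank at most
$N(\lambda,d)$. Put $Tf:=A(f\sqrt p)/\sqrt p$ on $\Omega_\mu$. If $f$ is Lipschitz
and $|\chi|\le1$, then $f\sqrt{p_j}\to f\sqrt p$ and $\chi\sqrt{p_j}\to\chi\sqrt p$
strongly in $L_2(\R^d,dx)$. Therefore
$$
\int\chi\,(f-Tf)\,p\,dx=\lim_j\int\chi\,(f-T_jf)\,p_j\,dx.
$$
For convex Lipschitz $f$, the right side of \eqref{jackson} converges as well, so
\eqref{jackson} holds for $\mu$. Finally, a convex $f\in L_2(\mu)$ is, on
$\Omega_\mu$, an increasing limit of maxima of finitely many affine functions. The
estimate extends to $f$ by dominated convergence.
\end{proof}

For Theorem \ref{T:lc}, (i), take $\lambda=k$ and $t=k^{-1}\ln k$. Then
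$\|f-Tf\|_{L_1}\le(2\ln k+1)/k$ on $\cR(\mu)$, and
$\|T\|_{\HS}^2\le N(k,d)\le n/k^2$. Lemma \ref{L:mc} completes the proof.

The upper bound in (ii) follows by applying (i) with $k/14$ in place of $k$, since
$2+d/2\le d$ for $d\ge4$. When $k<28$, we use $d_n\le1$ instead.

\subsection{Lower bounds: proof of Theorem \ref{T:lc}, (ii)}

By affine invariance, we may assume that $\mu$ has barycenter $0$ and covariance
$I$. Borell's lemma \cite[\S2.4]{BGVV} gives $\|q\|_{L_p}\le Cp\|q\|_{L_2}$ for every
seminorm $q$ and $p\ge1$. The Paley--Zygmund and Markov inequalities then provide an
absolute $a\in(0,1)$ such that
$$
G:=\{x:\ d/2\le|x|^2\le d/a\}\quad\hbox{satisfies}\quad\mu(G)\ge a.
$$

Let $X_n$ be a space of dimension at most $n=d^k$ that approximates $\cR(\mu)$ to
accuracy $\delta$. The functions $z^2/2$, $\cos z+z^2/2$ and $\sin z+z^2/2$ are
convex. After the substitution $z=\omega\cdot x$ and division by $C(1+|\omega|^2)$,
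they belong to $\cR(\mu)$. Hence $e_\omega(x):=e^{i\omega\cdot x}$ has a best
approximation $g_\omega$ in the complexification of $X_n$ with
\begin{equation}\label{waves}
\|e_\omega-g_\omega\|_{L_1}\le C(1+|\omega|^2)\delta,\qquad\|g_\omega\|_{L_1}\le2.
\end{equation}
We choose $g_\omega$ measurably in $\omega$. We shall test \eqref{waves} against
bounded functions that are close to $e_\omega$ and nearly orthogonal to each other.

Let $K$ be the smallest even integer with $K\ge40k$. For $d\ge d_0$ we have
$K\le d^{1/4}$. Let $\omega=\omega_1+\dots+\omega_K$, where the $\omega_j$ are
independent centered Gaussian vectors of covariance $20I/d$. Put
$\varphi(x):=\E e_{\omega_1}(x)=e^{-10|x|^2/d}$. Expand
$e_\omega=\prod_j(\varphi+(e_{\omega_j}-\varphi))$, and keep the terms of high order:
$$
\chi:=\sum_{S\subset\{1,\dots,K\},\ \#S>K/2}\varphi^{K-\#S}
\prod_{j\in S}(e_{\omega_j}-\varphi).
$$
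On $G$ we have $\varphi\le e^{-5}$, and therefore
\begin{equation}\label{close}
|e_\omega-\chi|\le2^K(2\varphi)^{K/2}\le1/4.
\end{equation}
The covariance of $e_{\omega_1}(x)$ and $e_{\omega_1}(y)$ is
$\varphi(x-y)-\varphi(x)\varphi(y)$. Its modulus is at most
$\min\{1,20|x\cdot y|/d\}$. Terms with different $S$ are uncorrelated, so
$\Gamma(x,y):=\E\chi(x)\overline{\chi(y)}$ satisfies
$|\Gamma(x,y)|\le2^K(20|x\cdot y|/d)^{K/2}$. By Borell's lemma,
$$
\int_G\int_G|\Gamma|^2\,d\mu\,d\mu\le(CK/\sqrt d)^K\le d^{-K/5},\qquad d\ge d_0.
$$
The map $\xi\mapsto\E[\xi\overline\chi]$ sends square integrable random variables to
$L_2(G,\mu)$, and its product with its adjoint has kernel $\overline\Gamma$. Its
squared norm is thus at most $d^{-K/10}\le n^{-4}$.

Take an Auerbach basis $(v_l)$ of the complexified space, so that $\|v_l\|_{L_1}=1$
and $g_\omega=\sum_l\xi_lv_l$ with $|\xi_l|\le2$. The functions
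$h_l:=\E[\xi_l\overline\chi]$ satisfy $\int_G|h_l|^2d\mu\le4n^{-4}$. Let $G'$ be the
subset of $G$ on which $|h_l|\le a/(8n)$ for all $l$. Chebyshev's inequality gives
$\mu(G\setminus G')\le256/(a^2n)\le a/2$, since $n\ge d\ge d_0$. Using \eqref{close}
and then \eqref{waves}, we find
$$
\frac{3a}8\le{\rm Re}\,\E\int_{G'}e_\omega\overline\chi\,d\mu
\le\frac54\,\E\|e_\omega-g_\omega\|_{L_1}+\sum_l\int_{G'}|v_lh_l|\,d\mu
\le C(1+20K)\delta+\frac a8.
$$
Hence $\delta\ge c/k$, and Theorem \ref{T:lc} is proved.

\begin{remark}\label{R:body}
Let $\Omega$ be any convex body and $f\in\cB(\Omega)$. Along a ray from the
centroid, the total increase of $f$ is at most $2$. Polar coordinates therefore give
$R_\mu(f)\le2d$. For $0<\e\le1/2$, take $t=\e/d$ and $\lambda=t^{-1}\ln(1/\e)$ in
Proposition \ref{P:op}. It follows that $\exp(Cd\e^{-1}\ln(1/\e))$ random samples
give accuracy $6\e$. The next section shows that exponential growth in $d$ is
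necessary for some bodies.
\end{remark}

\section{Sampling on polytopes}\label{S:poly}

\subsection{Main results for the model class $\cB(P)$}

\begin{theorem}\label{T:poly}
{\rm (i)} Let $P\subset\R^d$, $d\ge2$, be a $d$-dimensional polytope with at most
$m$ facets, and let $2\le n\le e^d$. Then
\begin{equation}\label{polyup}
\max\big\{d_n(\cB(P))_{L_1},\ \rho_n^{\ran}(\cB(P))_{L_1}\big\}
\le C\eta\ln\Big(2+\frac1\eta\Big),\qquad
\eta:=\frac{d\ln m}{(\ln n)^2}\,\ln\frac{2d}{\ln n}.
\end{equation}
Both bounds are attained by linear methods, the second with independent sites that
are uniformly distributed in $P$.

\smallskip\noindent
{\rm (ii)} Let $d\ge d_0$ and $d^2\le m\le e^d$. There is a polytope $P\subset\R^d$
with at most $m$ facets such that
\begin{equation}\label{polylow}
\rho_n^{\ran}(\cB(P))_{L_1}\ge c\min\Big\{1,\frac{\ln m}{\ln n}\Big\},
\qquad 2\le n\le e^{cd}.
\end{equation}
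\end{theorem}

The choice $n=\lfloor e^{\gamma d}\rfloor$ gives \eqref{intro2}. We say that a
sequence of bodies $\Omega_d\subset\R^d$ has the {\it curse of dimensionality in
$L_p$} if there are $\e,\gamma>0$ such that, for infinitely many $d$,
$$
\rho_n^{\ran}(\cB(\Omega_d))_{L_p}\ge\e,\qquad n=\lfloor e^{\gamma d}\rfloor.
$$

\begin{cor}\label{C:curse}
Let $1\le p<\infty$ and $m_d\ge d+1$. There is a sequence of polytopes
$P_d\subset\R^d$, with at most $m_d$ facets, that has the curse of dimensionality in
$L_p$ if and only if $\limsup_{d\to\infty}d^{-1}\ln m_d>0$.
\end{cor}

\begin{proof}
Truncating $\tilde f$ to $[-1,1]$ gives
$\|f-\tilde f\|_{L_1}\le\|f-\tilde f\|_{L_p}\le2\|f-\tilde f\|_{L_1}^{1/p}$, so we may
take $p=1$. If $\ln m_d=o(d)$, then $\eta\to0$ in \eqref{polyup} for every fixed
$\gamma\in(0,1]$. Otherwise there is $\gamma\in(0,1]$ with $m_d\ge e^{\gamma d}$ for
infinitely many $d$. For these $d$, apply \eqref{polylow} with
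$m=\lfloor e^{\gamma d}\rfloor$ and $n=\lfloor e^{c\gamma d}\rfloor$.
\end{proof}

\subsection{Upper bounds: proof of Theorem \ref{T:poly}, (i)}

The bound $R_\mu(f)\le2d$ is too weak for a direct use of Proposition \ref{P:op}. We
decompose $P$ into translates of slightly shrunken faces of codimension at most $k$.
There are essentially only $m^{O(k)}$ of them. The main point is that, on average
over these pieces, the radial growth of $f$ drops from $O(d)$ to $O(d/k)$.

\medskip\noindent
{\bf The decomposition.} Let $b_F$ be the centroid of a face $F$. A flag is a chain
of faces $P=F_0\supset F_1\supset\dots\supset F_d$ with $\dim F_i=d-i$. The simplices
${\rm conv}(b_{F_0},\dots,b_{F_d})$ form the barycentric subdivision of $P$. Thus a
uniform random point $X\in P$ almost surely determines a flag and numbers
$0=\tau_0<\tau_1<\dots<\tau_{d+1}=1$ such that
\begin{equation}\label{bary}
X=\int_0^1b(r)\,dr,\qquad b(r):=b_{F_i}\quad\hbox{for }\tau_i\le r<\tau_{i+1}.
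\end{equation}
The numbers $\tau_1,\dots,\tau_d$ are independent of the flag and are the order
statistics of $d$ independent uniform points of $[0,1]$. The volume of a flag
simplex is $\frac1{d!}\prod_{i<d}h_i$, where $h_i$ is the distance from $b_{F_i}$ to
the affine hull of $F_{i+1}$. Hence, given $F_0,\dots,F_i$, the rest of the flag has
the law of the flag of a uniform point of $F_i$.

Fix $\theta\in(0,1)$, and let $I$ be the number of $\tau_1,\dots,\tau_d$ in
$[0,\theta]$. It is binomial with parameters $d$ and $\theta$, and
$b(\theta)=b_{F_I}$. Write
\begin{equation}
X=Z+(1-\theta)X',\qquad Z:=\int_0^\theta b(r)\,dr.
\end{equation}
Condition on $I$, on $F_1,\dots,F_I$ and on $\tau_1,\dots,\tau_I$. Then $Z$ is fixed,
and the numbers $(\tau_l-\theta)/(1-\theta)$, $I<l\le d$, are again uniform order
statistics. By \eqref{bary} for the polytope $F_I$, the point $X'$ is conditionally
uniform in $F_I$.

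Let $f\in\cB(P)$. Almost surely $f$ is differentiable at $X$, and we define the
random affine function
$$
s(z):=2-\nabla f(X)\cdot(z-X).
$$
It does not depend on $\theta$. Since $\nabla f(X)\cdot(z-X)\le f(z)-f(X)\le2$, it is
nonnegative on $P$. From \eqref{bary} and $X'\in P$, we obtain the two key estimates
\begin{equation}\label{key}
\int_0^1s(b(r))\,dr=s(X)=2,\qquad
\nabla f(X)\cdot(X'-b(\theta))=s(b(\theta))-s(X')\le s(b(\theta)).
\end{equation}

\medskip\noindent
{\bf The operator.} Fix an integer $1\le k\le d$ and numbers $t>0$, $\lambda\ge1$.
Put $\theta_0:=k/(6d)$ and $M:=d^4$, and let $0<\theta\le\theta_0$. Then
\begin{equation}\label{E1}
\P(I>k)\le\binom dk\theta^k\le(e/6)^k\le2^{-k}.
\end{equation}
Divide the part of $P$ where $I\le k$ into cells $Q$, according to the values of
$$
I,\qquad F_1,\dots,F_I,\qquad
\lfloor M\tau_1/\theta\rfloor,\dots,\lfloor M\tau_I/\theta\rfloor.
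$$
Every face has at most $m$ facets, and $m>d$. The number of cells of positive
measure is therefore at most $\sum_{i\le k}(mM)^i\le m^{6k}$.

Given a cell $Q$, the variables $Z$ and $X'$ are independent, and $X'$ is uniform in
a fixed face $F=F(Q)$. The function
$$
f_Q(x'):=\E\big[f(Z+(1-\theta)x')\,\big|\,Q\big],\qquad x'\in F,
$$
is convex and bounded by one. Let $T_F$ be the operator of Proposition \ref{P:op}
for the uniform measure on $F$, or the identity if $F$ is a vertex. Define
$$
(T_\theta f)(X):=(T_Ff_Q)(X')\quad\hbox{on each cell }Q,
\qquad (T_\theta f)(X):=0\quad\hbox{if }I>k.
$$
The map $f\mapsto f_Q(X')$ is a conditional expectation. Thus $T_\theta$ is a linear
contraction of $L_2(P)$, and its rank is at most $m^{6k}N(\lambda,d)$. Its kernel is
jointly measurable in $\theta$ and the space variables, so we may set
\begin{equation}\label{Tavg}
T:=\frac1{\theta_0}\int_0^{\theta_0}T_\theta\,d\theta,\qquad
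\|T\|_{\HS}^2\le m^{6k}N(\lambda,d).
\end{equation}

\begin{lemma}\label{L:poly}
For every $f\in\cB(P)$,
\begin{equation}
\|f-Tf\|_{L_1}\le2^{-k}+\frac{24}d+\frac{24\,td}k+e^{-\lambda t}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $\theta$. We first compare $f(X)$ with $f_Q(X')$ on a cell $Q$. Let
$g_0,\dots,g_I$ be the lengths of the intervals into which
$\tau_1/\theta,\dots,\tau_I/\theta$ divide $[0,1]$, so that
$Z=\theta\sum_lg_lb_{F_l}$. Given $Q$, let $(\tilde g_l)$ be a copy of $(g_l)$ that is
independent of $X$, and put $\tilde X:=\theta\sum_l\tilde g_lb_{F_l}+(1-\theta)X'$.
Then $|\tilde g_l-g_l|\le2/M$, and the pair $(X,\tilde X)$ is exchangeable.

Let $\kappa:=((k+1)\sqrt M)^{-1}$. If $\min_lg_l\ge\kappa$, then convexity and
\eqref{key} give
$$
f(X)-f(\tilde X)\le s(\tilde X)-s(X)=\theta\sum_l(\tilde g_l-g_l)s(b_{F_l})
\le\frac2{M\kappa}\int_0^\theta s(b(r))\,dr\le\frac4{M\kappa}.
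$$
Given $I=i\le k$, each $g_l$ is less than $\kappa$ with probability at most $i\kappa$.
Hence $\P(I\le k,\ \min_lg_l<\kappa)\le(k+1)^2\kappa$, and on this event we use
$f(X)-f(\tilde X)\le2$. By Jensen's inequality and exchangeability,
\begin{equation}\label{E2}
\E\big[|f(X)-f_Q(X')|;\ I\le k\big]\le2\,\E\big[(f(X)-f(\tilde X))_+;\ I\le k\big]
\le\frac{12(k+1)}{\sqrt M}\le\frac{24}d.
\end{equation}

Next we apply \eqref{jackson} to $f_Q$. Replacing $X'$ by $b_F+e^{-t}(X'-b_F)$
changes $X$ by $-(1-e^{-t})(1-\theta)(X'-b(\theta))$. By convexity and \eqref{key},
this decreases $f(X)$ by at most $t\,s(b(\theta))$. Averaging over $Z$ and $X'$ gives
\begin{equation}\label{E3}
\|f_Q-T_Ff_Q\|_{L_1(F)}\le2t\,\E[s(b(\theta))\,|\,Q]+e^{-\lambda t}.
\end{equation}
Together, \eqref{E1}, \eqref{E2} and \eqref{E3} show that
$$
\|f-T_\theta f\|_{L_1}\le2^{-k}+\frac{24}d+2t\,\E s(b(\theta))+e^{-\lambda t}.
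$$
By the first part of \eqref{key}, the average of $s(b(\theta))$ over $(0,\theta_0)$
is at most $2/\theta_0=12d/k$. The lemma follows.
\end{proof}

It remains to choose the parameters. The zero algorithm has error at most one, so we
may assume that $\eta$ is below a small absolute constant. Since $\ln n\le d$, we
have $\ln m/\ln n\le\eta/\ln2$, so $\ln n/\ln m$ is large. Put
$$
k:=\Big\lfloor\frac{\ln n}{24\ln m}\Big\rfloor,\qquad
\lambda:=\frac{c_1\ln n}{\ln(2d/\ln n)},\qquad t:=\frac{\ln(1/\eta)}\lambda.
$$
Then $1\le k\le d$ and $m^{6k}\le n^{1/4}$. For a small absolute $c_1$, we also have
$N(\lambda,d)\le n^{1/4}$. Indeed, with $r=d/\ln n\ge1$,
$$
\frac{\ln N(\lambda,d)}{\ln n}=12c_1\,\frac{\ln(2+r\ln(2r)/c_1)}{\ln(2r)},
$$
which tends to $0$ with $c_1$, uniformly in $r\ge1$. Moreover
$\ln(2d/\ln n)\le2\ln m$, so $\lambda\ge1$ when $\eta$ is small enough.

Now $td/k\le C\eta\ln(1/\eta)$ and $e^{-\lambda t}=\eta$. Each of $2^{-k}$, $1/d$ and
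$n^{-1/2}\|T\|_{\HS}\le n^{-1/4}$ is at most $C\ln m/\ln n\le C\eta$. Lemmas
\ref{L:poly} and \ref{L:mc} give \eqref{polyup}.

\subsection{Lower bounds: proof of Theorem \ref{T:poly}, (ii)}

We begin with a lower bound for adaptive algorithms. It uses maxima over a random
subfamily, as is done for monotone Boolean functions in \cite{BBL}.

\begin{lemma}\label{L:adapt}
Let $\Phi_1,\dots,\Phi_N:\Omega\to[0,1]$ be convex. Assume that
$$
\mu(\Phi_J>0)\le\sigma\quad\hbox{for all }J,\qquad
\mu\big(\max_J\Phi_J\ge1/2\big)\ge2a_0>0.
$$
Let $U\ge1$ be an integer with $2^U\ge N\sigma/a_0$. If $n2^U\sigma\le a_0/(4U)$, then
$\rho_n^{\ran}(\cB(\Omega))_{L_1}\ge a_0/(16U)$.
\end{lemma}

\begin{proof}
Let $y_1(x)\ge y_2(x)\ge\cdots$ be the ordered values $\Phi_J(x)$, followed by zeros.
By Markov's inequality, the set $G:=\{y_1\ge1/2,\ y_{2^U}=0\}$ has measure at least
$a_0$.

Choose $u$ uniformly from $\{1,\dots,U\}$. Include each index in a random set $\cA$
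independently with probability $2^{-u}$, and let
$f:=\max\{0,\max_{J\in\cA}\Phi_J\}\in\cB(\Omega)$. It suffices to bound from below the
average error of a deterministic algorithm. We give it $u$ for free. When it asks for
$f(x)$, we reveal which indices lie in $\cA$, in decreasing order of $\Phi_J(x)$,
until we reach a member of $\cA$ or exhaust the indices. This determines $f(x)$.

Each query reveals at most $2^U$ new indices in expectation. The union $E$ of the
sets $\{\Phi_J>0\}$ over all revealed $J$ thus satisfies $\E\mu(E)\le n2^U\sigma$.
Given everything that was revealed, the other indices keep their original
distribution. For $x\notin E$, each of the events $f(x)\ge y_{2^{u-1}}(x)$ and
$f(x)\le y_{2^u}(x)$ therefore has conditional probability at least $1/4$, because
$$
1-(1-2^{-u})^{2^{u-1}}\ge1/4,\qquad(1-2^{-u})^{2^u}\ge1/4.
$$
The conditional expected error at $x$ is then at least
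$\frac14(y_{2^{u-1}}(x)-y_{2^u}(x))$. These differences are at most one, and on $G$
their sum over $u$ is at least $1/2$. Hence
$$
\E\|f-\tilde f\|_{L_1}\ge\frac14\Big(\frac{a_0}{2U}-n2^U\sigma\Big)\ge\frac{a_0}{16U}.
\qedhere
$$
\end{proof}

Next we construct a polytope in which many points are close to one of exponentially
many small facets. It is an intersection of random half-spaces, in the spirit of
Nazarov's construction \cite{N}.

\begin{lemma}\label{L:block}
There are absolute constants $a\in(0,1)$ and $\beta,A,D_0\ge1$ with the following
property. For $D\ge D_0$, there exist an integer $M\in[e^{D/40},e^{\beta D}]$, a
polytope $P_0\subset\R^D$ with at most $M+2D$ facets, and at most $M$ affine functions
$\ell_j\le1$ on $P_0$, such that the uniform measure $\mu_0$ on $P_0$ satisfies
\begin{equation}\label{block}
\mu_0\big(\max_j\ell_j\ge1/2\big)\ge a,\qquad
\int e^{\beta\ell_j}\,d\mu_0\le\frac AM\quad\hbox{for all }j.
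\end{equation}
\end{lemma}

\begin{proof}
Let $H(z)$ be the probability that the first coordinate of a uniform point of the
unit sphere in $\R^D$ exceeds $z$. This coordinate has the log-concave density
$h(z)$ proportional to $(1-z^2)^{(D-3)/2}$. So $h/H=-(\ln H)'$ is nondecreasing and
is at least $-(\ln h)'$. Also, $h\ge c\,h(3/4)$ on $[3/4,3/4+1/D]$. For large $D$ and
an absolute $\beta\ge1$, it follows that
\begin{equation}\label{hazard}
-(\ln H)'\ge D/8\quad\hbox{on }[1/4,1),\qquad
-(\ln H)'\le\beta D\quad\hbox{on }(-\infty,3/4].
\end{equation}
Thus $q:=H(1/2)$ lies in $[\frac12e^{-\beta D/2},e^{-D/32}]$. The integer
$M:=\lfloor1/(2q)\rfloor$ is in the required range, and $1/4\le Mq\le1/2$.

Take independent uniform unit vectors $u_1,\dots,u_M$, and set
$$
P_0:=\{x\in[-2,2]^D:\ u_j\cdot x\le1\hbox{ for all }j\},\qquad
\ell_j(x):=1-D(1-u_j\cdot x).
$$
Let $B$ be the centered ball of radius $2$. Each half-space removes at most a
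fraction $q$ of $B$, so $|P_0|\ge|B|/2$.

Put $q(x):=H(1/\max\{|x|,2\})$. The upper bound in \eqref{hazard} gives
\begin{equation}\label{tail}
\P(\ell_j(x)>1-z)\le2q(x)e^{\beta z/2},\qquad z\ge0.
\end{equation}
For $|x|\ge2$ this is immediate. For $|x|<2$ and $z<D$, the probability is at most
its value at $|x|=2$. For $z\ge D$, the right side is at least one. Integrating
\eqref{tail}, we get $\E[e^{\beta\ell_j(x)};\ \ell_j(x)\le1]\le4e^\beta q(x)$. For
$|x|>2$, the other constraints hold independently with probability
$(1-q(x))^{M-1}$. Consequently, the quantity
$Y:=|P_0|+\sum_j\int_{P_0}e^{\beta\ell_j}dx$ satisfies
$$
\E Y\le C|B|+C\int_{2<|x|\le2\sqrt D}e^{-Mq(x)/2}\,dx.
$$
If $|x|=2(1+z)$ with $z>0$, the lower bound in \eqref{hazard} gives
$Mq(x)\ge\frac14e^{D\min\{z,1\}/32}$. The last integral is therefore at most
$$
|B|\Big(\int_0^\infty\exp\big(v-\tfrac18e^{v/32}\big)\,dv
+D^{D/2}\exp\big(-\tfrac18e^{D/32}\big)\Big)\le C|B|.
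$$

Now let $G:=\{x\in P_0\cap B:\ \max_j\ell_j(x)\ge1/2\}$. For $2-2/D\le|x|\le2$, put
$q_1:=H(1/|x|)$ and $q_2:=H((1-\frac1{2D})/|x|)$. By \eqref{hazard}, both numbers lie
between $cq$ and $Cq$, and $q_2\ge e^{1/32}q_1$. Hence
$$
\P(x\in G)=(1-q_1)^M-(1-q_2)^M\ge M(q_2-q_1)(1-q_2)^M\ge c.
$$
These points $x$ fill at least half of $B$, so $\E|G|\ge c_2\E Y$ for an absolute
$c_2\in(0,1)$. Fix a realization with $|G|\ge c_2Y$. For this realization,
$$
\mu_0(G)\ge c_2,\qquad\sum_j\int e^{\beta\ell_j}\,d\mu_0\le1/c_2.
$$
Finally, discard the functions $\ell_j$ with $\int e^{\beta\ell_j}d\mu_0>A/M$, while
keeping $P_0$. There are at most $M/(c_2A)$ of them. For each one, the set
$G\cap\{\ell_j\ge1/2\}$ has $\mu_0$-measure at most
$2H(\frac12-\frac1{4D})\le C/M$. For a large absolute $A$, we obtain \eqref{block}
with $a=c_2/2$.
\end{proof}

We can now prove \eqref{polylow}. Apply Lemma \ref{L:block} with
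$D:=\lfloor(4\beta)^{-1}\ln m\rfloor$. For $d\ge d_0$, we have $D_0\le D\le d$ and
$m^c\le M\le m^{1/4}$. Put
$$
k_0:=\lfloor d/D\rfloor,\qquad P:=P_0^{k_0}\times[0,1]^{d-k_0D}.
$$
This polytope has at most $dM+2d\le m$ facets, since $d\le\sqrt m$. We write
$x_1,\dots,x_{k_0}\in P_0$ for the blocks of a point $x\in P$.

Fix $1\le k\le k_0$, and let $r:=\lceil ak/2\rceil$. An index $J$ consists of a set
$S\subset\{1,\dots,k\}$ with $r$ elements, together with one of the functions
$\ell_{j(l)}$ for each $l\in S$. Define
$$
\Phi_J(x):=\Big(\frac1r\sum_{l\in S}\ell_{j(l)}(x_l)\Big)_+.
$$
There are $N\le2^kM^r$ such functions. They are convex and take values in $[0,1]$.
The blocks are independent under $\mu$, so \eqref{block} and Markov's inequality give
$$
\mu(\Phi_J>0)\le\prod_{l\in S}\int e^{\beta\ell_{j(l)}}\,d\mu_0\le(A/M)^r=:\sigma.
$$
The number of $l\le k$ with $\max_j\ell_j(x_l)\ge1/2$ has mean at least $ak$ and is at
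most $k$. It is therefore at least $r$ with probability at least $a/2$, and in that
case $\max_J\Phi_J\ge1/2$.

Since $N\sigma\le(2A)^k$, we can apply Lemma \ref{L:adapt} with $a_0=a/4$ and an
integer $U\le Ck$. Its condition on $n$ holds when $n\le C^{-k}M^{ak/2}$. For
$d\ge d_0$, the number $M$ is so large that $n\le M^{ak/4}$ is sufficient. Thus
$$
\rho_n^{\ran}(\cB(P))_{L_1}\ge c/k,\qquad n\le M^{ak/4}.
$$
Given $n\ge2$, choose $k=\lceil4\ln n/(a\ln M)\rceil$. Since $k_0\ln M\ge d/80$, we
have $k\le k_0$ whenever $n\le e^{ad/320}$. As $\ln M\ge c\ln m$, this proves
\eqref{polylow} and completes the proof of Theorem \ref{T:poly}.

\section{Concluding remarks}\label{S:conc}

Theorem \ref{T:poly} also applies to convex regression. Suppose that the values
$f(x^j)$ are observed with independent centered noise of variance at most one. For
the estimator \eqref{estimator} with $w\equiv1$, this at most doubles the variance
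bound, so \eqref{polyup} remains valid. The lower bound \eqref{polylow} remains valid
too, because an algorithm can add the noise itself. The threshold in
Corollary \ref{C:curse} is therefore unchanged.

The two parts of Theorem \ref{T:poly} agree, up to a logarithm, when $\ln n$ is a
small fixed multiple of $d$. For smaller $n$, they differ by a factor of about
$d/\ln n$. We do not know whether polynomially many samples give a fixed accuracy on
every polytope with polynomially many facets. Our proof records all of the first $k$
faces of the flag, and this is the source of the exponent $\sqrt d$. Also,
Corollary \ref{C:curse} concerns the worst polytope with a given number of facets. A
criterion for an individual sequence of convex bodies remains to be found.

Finally, we do not know whether the factor $\ln(2k)$ in \eqref{intro1} can be
removed. The lower bound there concerns linear spaces only. Nonlinear methods can do
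better, as the sparsification of norms in Gaussian space \cite{DNOS} shows.

\end{document}
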